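\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\ERL}{\mathrm{ERL}}
\newcommand{\wand}{\mathbin{-\!\!*}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\Kt}{\widetilde{\mathbf{K}}}
\newcommand{\Lm}{\mathbf{L}}
\newcommand{\Mm}{\mathbf{M}}
\newcommand{\U}{\mathsf{U}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\F}{\mathfrak{F}}
\newcommand{\G}{\mathfrak{G}}
\newcommand{\Res}{\mathit{Res}}
\newcommand{\Sub}{\mathrm{Sub}}
\newcommand{\Comp}{\mathrm{Comp}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\adj}{\frown}

\title{Axiomatizing Epistemic Resource Logic:\\ Lower Bounds for Compatibility and Local Resources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The logic ERL of Galmiche, Kimmel, and Pym extends Boolean BI with epistemic modalities that carry local resources. Its variant $\ERL^*$ requires the agents' relations to be compatible with composition, a condition that one Sahlqvist formula defines. We show that, if there is at least one agent, any set of axioms that yields $\ERL^*$ when added to all the validities of ERL contains, for every $n$, a formula that has more than $n$ variables, is not canonical, and has no first-order correspondent on Kripke frames. The same holds over total monoids. It follows that no finite set of truth-preserving schematic rules closes the gap, and that the gap contains continuum many incomplete logics. We also show that ERL is not finitely axiomatizable over its fragment without non-unit local resources, provided there is an agent and the local resources admit a non-zero parity map, as sets of tokens do.
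\end{abstract}

\section{Introduction}

In resource semantics, a formula describes an element of a partial commutative monoid. The multiplicative conjunction $*$ splits a resource in two, and the multiplicative implication $\wand$ extends it. This reading underlies the logic BI \cite{OP}, its Boolean variant BBI, and Separation Logic \cite{IO}. Agents can be added by giving each of them an equivalence relation $\sim_a$ on resources, as in the epistemic separation logic of \cite{CDG}.

Galmiche, Kimmel, and Pym \cite{GKP} take two further steps. First, they index the epistemic modalities by \emph{local resources}, drawn from a finite set $\Res$, and so obtain the logic ERL. They choose not to have nominals for these resources. Second, for their models of access control, they require \emph{compatibility}: resources that an agent cannot distinguish remain indistinguishable when composed with a third. The resulting logic is $\ERL^*$. They list seven laws of $\ERL^*$, pass from labelled tableaux for ERL to labelled tableaux for $\ERL^*$ by adding one rule on constraints, and conjecture that both logics have sequent calculi, possibly labelled.

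It is natural to try to complete the list of laws, so that the second step can be made without labels. There is an obvious candidate. Writing $\Kt_a$ for the dual of knowledge, compatibility is defined by the Sahlqvist formula
\[
(\Kt_a p * q)\rightarrow \Kt_a(p*q).
\]
We show that neither this formula nor any well-behaved set of formulae suffices, even when every validity of ERL is available as an axiom. Throughout, $\Res$ is a finite partial commutative monoid and there is at least one agent.
\begin{itemize}
\item[-] Every axiomatization of $\ERL^*$ over ERL contains, for each $n$, a single formula that has more than $n$ variables, is not canonical, and is not elementary (Theorem~\ref{th:main}). The same holds when both logics are interpreted over total monoids, so partiality is not the cause.
\item[-] No finite set of truth-preserving schematic rules leads from ERL to $\ERL^*$. Moreover, continuum many logics between the two define exactly the compatible structures (Corollaries~\ref{cor:rules} and~\ref{cor:many}).
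\item[-] If $\Res$ has a non-zero additive map to $\mathbb{Z}_2$, then ERL is not finitely axiomatizable over its fragment in which the unit is the only local resource (Theorem~\ref{th:local}).
\end{itemize}
By contrast, adding ordinary agents to BBI costs only finitely many axioms (Proposition~\ref{pr:plain}). So the lower bounds come from the two features that \cite{GKP} introduces.

The closest earlier results concern composition alone. The logics of relational, partial, and total monoids are distinct \cite{LG}. Partial functionality is not definable in BBI, although it can be axiomatized using nominals \cite{BV}. The complex algebras of commutative semigroups generate a variety that is not finitely based \cite{J}. These results do not bear on our question, because our base logic already contains every law of composition. We know of no earlier relative lower bound for an epistemic extension of BBI. Relative bounds on the number of variables are known for algebras of relations \cite{A} and for certain modal products \cite{HKKM}.

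We use three established techniques: splitting a point into copies that few variables cannot separate, as in Andr\'eka \cite{A}; Hughes's use of large chromatic number to imitate a loop \cite{H}; and the inverse limits of graphs of Hodkinson and Venema \cite{HV}, as applied in \cite{GH,BH,Ki}. The new ingredient is a family of frames in which every law of ERL holds, and in which adding three loops to a graph makes every law of $\ERL^*$ hold.

In Section~\ref{sec:logic}, we recall the logics, and in Section~\ref{sec:laws} we give the laws that witness the main bound. In Section~\ref{sec:frames}, we build the frames and represent them by resource monoids. Sections~\ref{sec:main} and~\ref{sec:local} contain the lower bounds. Some verifications are given in the appendices. The arguments are semantic and do not depend on the tableaux of \cite{GKP}.

\section{Epistemic resource logics and their frames}\label{sec:logic}

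Fix a finite non-empty set $A$ of agents, a finite partial commutative monoid $(\Res,\cdot,e)$, and a countably infinite set of variables. Associativity includes the requirement that one side be defined exactly when the other is, and $\downarrow$ denotes definedness. Formulae are built from variables using the Boolean connectives, $\mathrm{I}$, $*$, $\wand$, and the modalities $\Lm_a^s$ and $\Mm_a^s$, where $a\in A$ and $s\in\Res$.

\begin{definition}[Structures]
A \emph{structure} is a partial commutative monoid $(R,\bullet,e)$ with an equivalence relation $\sim_a$ for each $a\in A$, such that $\Res\subseteq R$ and, for $r_1,r_2,r_3\in\Res$, we have $r_1=r_2\cdot r_3$ iff $r_1=r_2\bullet r_3$. It is \emph{total} if $\bullet$ is total. It is \emph{compatible} if, for all $a\in A$ and $r,r',t\in R$,
\[
r\sim_a r' \text{ and } r\bullet t\downarrow \quad\text{imply}\quad r'\bullet t\downarrow \text{ and } r\bullet t\sim_a r'\bullet t .
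\]
A \emph{model} is a structure together with a valuation.
\end{definition}

To show that a formula is not derivable, we need a wider class of interpretations.

\begin{definition}[Frames]
A \emph{frame} is a set with a distinguished point $e$, a ternary relation $T$, and binary relations $L_a^s$ and $M_a^s$. Under a valuation, the Boolean connectives are read classically, and
\[
\begin{array}{lcl}
x\models \mathrm{I} &\text{ iff }& x=e\\
x\models \phi*\psi &\text{ iff }& T(y,z,x),\ y\models\phi, \text{ and } z\models\psi, \text{ for some } y,z\\
x\models \phi\wand\psi &\text{ iff }& T(x,y,z) \text{ and } y\models\phi \text{ imply } z\models\psi, \text{ for all } y,z\\
x\models \Lm_a^s\phi &\text{ iff }& y\models\phi \text{ for all } y \text{ with } x\,L_a^s\,y\\
x\models \Mm_a^s\phi &\text{ iff }& y\models\phi \text{ for some } y \text{ with } x\,M_a^s\,y .
\end{array}
\]
A formula is \emph{valid} in a frame if it holds at every point under every valuation.
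\end{definition}

A structure is a frame, with $T(x,y,z)$ iff $x\bullet y=z$, with $x\,L_a^s\,y$ iff $x\bullet s\downarrow$ and $x\bullet s\sim_a y$, and with $x\,M_a^s\,y$ iff $x\sim_a y$ and $y$ has the form $y'\bullet s$. This gives the semantics of \cite[Definition~3]{GKP}. We write $\ERL$ for the set of formulae valid in all structures, and $\ERL^*$ for the set of those valid in all compatible structures. Restricting to total structures gives $\ERL_t\supseteq\ERL$ and $\ERL^*_t\supseteq\ERL^*$.

We use the abbreviations
\[
\K_a\phi=\Lm_a^e\phi,\qquad \Kt_a\phi=\neg\K_a\neg\phi,\qquad
\U\phi=\top*(\mathrm{I}\wedge(\top\wand\phi)),\qquad \E\phi=\neg\U\neg\phi .
\]
If $e$ is a unit for $T$, as it is in structures and in all the frames that we construct, then $\U\phi$ says that $\phi$ holds everywhere. We write $\phi^{*m}$ for $\phi*\dots*\phi$ with $m$ factors, and $\Sub(\phi)$ for the set of subformulae of $\phi$.

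The language is a polyadic modal language, with binary diamonds $\phi*\psi$ and $\neg(\phi\wand\neg\psi)$, so the standard notions of \cite{BRV} apply. A \emph{logic} is a normal modal logic in this language; in particular, it is closed under substitution. The least logic containing $\Lambda\cup\Sigma$ is written $\Lambda\oplus\Sigma$. The formulae valid in a frame form a logic.

A \emph{bounded morphism} is a map $h$ between frames with three properties. It preserves the relations. It satisfies $h(x)=e$ iff $x=e$. Finally, every related tuple of the target that has $h(x)$ in its first place (or, for $T$, its last place) is the image of a related tuple that has $x$ in that place. Surjective bounded morphisms preserve validity.

\begin{definition}[Canonical and elementary formulae]
A formula $\phi$ is \emph{canonical over} a logic $\Lambda$ if it is valid in the canonical frame of $\Lambda\oplus\phi$. It is \emph{elementary} if the class of frames in which it is valid is defined by a set of first-order sentences.
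\end{definition}

A formula that is canonical in the usual sense, such as a Sahlqvist formula, is canonical over every logic.

\section{Some laws of ERL and $\ERL^*$}\label{sec:laws}

We first record that agents alone cause no difficulty. Let BBI be the set of formulae without $\Lm$ and $\Mm$ that are valid in all partial commutative monoids.

\begin{proposition}[Ordinary agents]\label{pr:plain}
If $\Res=\{e\}$, then $\ERL$ is the least logic that contains {\rm BBI} and, for each $a\in A$, the {\rm S5} axioms for $\K_a$, the formula $\U p\rightarrow\K_a p$, and the formula $\Mm_a^e p\leftrightarrow\Kt_a p$.
\end{proposition}
\begin{proof}
This is the usual argument by surrogate variables for fusions of modal logics (cf.\ \cite{KW}). The details are in Appendix~\ref{ap:plain}. \qed
\end{proof}

Let $\Comp$ be the conjunction, over $a\in A$, of the formulae $(\Kt_a p*q)\rightarrow\Kt_a(p*q)$.

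\begin{proposition}\label{pr:comp}
A structure validates $\Comp$ iff it is compatible.
\end{proposition}
\begin{proof}
Suppose the structure is compatible, $r\bullet t\downarrow$, $r\sim_a r'$, $r'\models p$, and $t\models q$. Then $r\bullet t\sim_a r'\bullet t$ and $r'\bullet t\models p*q$. Conversely, given $r\sim_a r'$ and $r\bullet t\downarrow$, make $p$ true only at $r'$ and $q$ true only at $t$, and evaluate $\Comp$ at $r\bullet t$. \qed
\end{proof}

The following laws use only the Boolean connectives, $*$, and the knowledge of one fixed agent $a$.

\begin{definition}[Pigeonhole laws]
For $m\ge2$ and variables $u,v,w,q_1,\dots,q_{m-1}$, let $\theta_m$ be the formula
\begin{multline*}
\bigl(w*(u\wedge\Kt_a v)^{*m}\bigr)\ \wedge\
\neg\Bigl(\top*\bigl((u*w)\wedge\neg\textstyle\bigvee_{k}\K_a q_k\bigr)\Bigr)\\
\rightarrow\ \Kt_a\Bigl(\top*\textstyle\bigvee_{k}\bigl((q_k*v)\wedge(q_k*u)\bigr)\Bigr).
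\end{multline*}
\end{definition}

\noindent\textbf{Example.} Suppose the ambient resource consists of a reader ($w$) and $m$ badges ($u$), each of which the agent thinks might be a copy ($v$). For each badge combined with the reader, the agent knows one of $m-1$ outcomes. The law says that the agent then considers possible a situation in which a badge and a copy are both present and give the same outcome.

\begin{proposition}\label{pr:theta}
For every $m\ge 2$, we have $\theta_m\in\ERL^*$.
\end{proposition}
\begin{proof}
Let the antecedent hold at $r$ in a compatible model. Then $r=y\bullet x_1\bullet\dots\bullet x_m$, with $y\models w$ and $x_i\models u\wedge\Kt_a v$. Each $x_i\bullet y$ is a factor of $r$ that satisfies $u*w$, so it satisfies some $\K_a q_k$. Choose $i\ne j$ with the same $k$, and choose $x'\sim_a x_j$ with $x'\models v$.

By reflexivity, $x_i\bullet y\models q_k$. By compatibility, $x'\bullet y\sim_a x_j\bullet y$, so $x'\bullet y\models q_k$. By compatibility again, replacing $x_j$ by $x'$ in $r$ gives a defined product $r'\sim_a r$. Its factor $(x_i\bullet y)\bullet x'=(x'\bullet y)\bullet x_i$ satisfies both $q_k*v$ and $q_k*u$. \qed
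\end{proof}

\section{Frames built from graphs}\label{sec:frames}

A \emph{graph} is a non-empty set with a symmetric relation $\adj$; loops are allowed. A \emph{bounded morphism of graphs} maps the neighbours of each vertex onto the neighbours of its image. We write $\chi$ for chromatic number and $K_l$ for the loop-free complete graph on $l$ vertices. For a loop-free graph $\Gamma$, let $J(\Gamma)$ consist of three disjoint copies of $\Gamma$, together with all edges between vertices of different copies.

\subsection{The frames}

Fix $m\ge2$ and a graph $G$. A \emph{degree} is a triple $(i,j,k)$ of natural numbers with $i+j\le m$ and $k\le1$. In the terms of the example, it counts badges, copies, and readers.

\begin{definition}[Points and relations]\label{def:F}
The set $F$ consists of the following points:
\begin{itemize}
\item[-] for each $g\in G$, three points $\alpha_g$, $\beta_g$, and $\gamma_g$, of degrees $(1,0,1)$, $(0,1,1)$, and $(1,1,1)$ respectively, which we call \emph{coloured}, with colour $g$;
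\item[-] one point of each remaining degree, which we identify with that degree;
\item[-] a point $\zero$, which has no degree.
\end{itemize}
Put $\one=(0,0,0)$, $\bu=(1,0,0)$, $\bv=(0,1,0)$, and $\bw=(0,0,1)$. The relation $T(b,c,d)$ holds in exactly the following cases.
\begin{enumerate}
\item Either $b=\one$ and $d=c$, or $c=\one$ and $d=b$.
\item We have $b,c\notin\{\one,\zero\}$, $d\ne\zero$, and $\deg b+\deg c=\deg d$, subject to two restrictions:
\begin{itemize}
\item[-] if $\{b,c\}=\{\alpha_g,\bv\}$, then $d=\gamma_g$;
\item[-] if $\{b,c\}=\{\beta_{g'},\bu\}$, then $d=\gamma_g$ for some $g\adj g'$.
\end{itemize}
\item We have $b,c\ne\one$ and $d=\zero$, and $\{b,c\}$ is not of the form $\{\bw,(i,j,0)\}$.
\end{enumerate}
The equivalence relation $\approx$ on $F$ has the following classes: $\{\zero\}$; the sets $\{\alpha_g,\beta_g\}$; and, for each $(n,k)\ne(1,1)$, the set of all points of degree $(i,j,k)$ with $i+j=n$.
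\end{definition}

Local resources are handled by a second coordinate. Let $S$ be the finite total commutative monoid obtained from $\Res$ by adjoining an absorbing element, which is the value of all undefined products.

\begin{definition}[The frame $\F(m,G)$]\label{def:FS}
The frame $\F(m,G)$ has carrier $F\times S$ and unit $(\one,e)$. Its relations are, for all agents $a$,
\[
\begin{array}{lcl}
T((b,t),(c,t'),(d,t'')) &\text{ iff }& T(b,c,d) \text{ and } t''=tt'\\
(b,t)\,L_a^s\,(c,t') &\text{ iff }& b\approx c \text{ and } t'=ts\\
(b,t)\,M_a^s\,(c,t') &\text{ iff }& b\approx c \text{ and } t'=t\in sS .
\end{array}
\]
\end{definition}

\begin{lemma}\label{lem:refute}
If $G$ has a proper colouring with $m-1$ colours, then $\theta_m$ is not valid in $\F(m,G)$.
\end{lemma}
\begin{proof}
Partition $G$ into independent sets $G_1,\dots,G_{m-1}$. Make $u$, $v$, and $w$ true only at $(\bu,e)$, $(\bv,e)$, and $(\bw,e)$, respectively. Make $q_k$ true exactly at the points $(\alpha_g,e)$ and $(\beta_g,e)$ with $g\in G_k$. Let $x=((m,0,1),e)$.

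The first conjunct of the antecedent holds at $x$, since $\bu\approx\bv$. The formula $u*w$ holds only at the points $(\alpha_g,e)$, and each of these satisfies some $\K_a q_k$. So the second conjunct holds too.

A point satisfying $q_k*v$ has first coordinate $\zero$, $(0,2,1)$, or $\gamma_g$ with $g\in G_k$. A point satisfying $q_k*u$ has first coordinate $\zero$, $(2,0,1)$, or $\gamma_g$ with $g$ adjacent to a member of $G_k$. As $G_k$ is independent, a point satisfying both has first coordinate $\zero$. Since $T(b,\zero,d)$ implies $d=\zero$, the formula under $\Kt_a$ in the consequent also holds only at points with first coordinate $\zero$. So the consequent fails at $x$. \qed
\end{proof}

\subsection{Representation by resource monoids}

Assume that every vertex of $G$ has a neighbour. Make $G\times G$ a graph by putting
\[
(g_1,g_2)\adj(g_1',g_2') \quad\text{iff}\quad g_1\adj g_2' \text{ and } g_2\adj g_1' .
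\]
Let $Q$ be either $G\times G$ or its diagonal. We call $Q$ a \emph{palette} if any two of its vertices, not necessarily distinct, have a common neighbour in $Q$ that carries a loop. A palette is connected. Suppose that $Q$ is a palette.

Choose an infinite cardinal $\kappa\ge|Q|$. Take a tree whose nodes are alternately \emph{sites} and \emph{blocks}, in which each site has $\kappa$ neighbours and each block has $m$. Identify each block with its set of $m$ sites. Let $X$ be the graph on the sites in which $x\adj y$ iff $x$ and $y$ are distinct members of a block. Let $W$ be the set of surjective bounded morphisms $f:X\to Q$, and write $f(x)=(f_1(x),f_2(x))$.

\begin{lemma}\label{lem:W}
The following hold, for all sites $x,y$ and all $g,g'\in G$.
\begin{description}
\item[\rm(W1)] If $f\in W$ and $x\adj y$, then $f_1(x)\adj f_2(y)$.
\item[\rm(W2)] If $f\in W$ and $g\adj f_2(y)$, then $f_1(x')=g$ for some $x'\adj y$.
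\item[\rm(W3)] Every $f\in W$ takes the value $(g,g)$.
\item[\rm(W4)] If $x\adj y$ and $g\adj g'$, then some $f\in W$ has $f(x)=(g,g)$ and $f(y)=(g',g')$.
\end{description}
\end{lemma}
\begin{proof}
(W1) and (W3) are immediate. For (W2), it suffices that $f(y)$ have a neighbour $(g,g'')$ in $Q$. If $Q$ is the diagonal, take $g''=g$. Otherwise take any $g''\adj f_1(y)$.

For (W4), root the tree at $x$, put $f(x)=(g,g)$, and work outwards. Once $f(x')$ is defined, assign to each child block $B$ of $x'$ a neighbour $q_B$ of $f(x')$, using every neighbour at least once. Give one child of $B$ the value $q_B$. Give all its other children one common value, a looped neighbour of both $f(x')$ and $q_B$. For the block containing $x$ and $y$, choose $q_B=(g',g')$ and give this value to $y$.

Distinct sites of a block receive adjacent values, and every neighbour of $f(x')$ occurs next to $x'$. So $f$ is a bounded morphism. It is surjective because $Q$ is connected. \qed
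\end{proof}

Consider the free commutative monoid on the letters $u_x$ and $v_x$, for $x\in X$, and the letters $f\in W$. A word is \emph{proper} if it contains at most one occurrence of a letter from $W$, and its other letters have pairwise distinct indices that lie in one block. Its degree counts its $u$-letters, $v$-letters, and $W$-letters. We use $\sigma$ and $\rho$ for proper words without a letter from $W$, and $|\sigma|$ for length.

\begin{definition}[The monoid $R$]
Let $R$ be obtained from this free monoid by identifying
\begin{itemize}
\item[-] all improper words with one another;
\item[-] proper words $u_xv_yf$ and $u_xv_yf'$, whenever $f_1(x)=f'_1(x)$;
\item[-] proper words $\sigma f$ and $\sigma f'$, whenever $|\sigma|\ge2$ and $\sigma$ is not of the form $u_xv_y$.
\end{itemize}
Define $h:R\to F$ by sending improper words to $\zero$, putting
\[
h(u_xf)=\alpha_{f_1(x)},\qquad h(v_yf)=\beta_{f_2(y)},\qquad h(u_xv_yf)=\gamma_{f_1(x)}
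\]
for proper words of these forms, and sending every other proper word to its degree.
\end{definition}

These identifications form a congruence. Indeed, every multiple of an improper word is improper. If identified words $\sigma f$ and $\sigma f'$ are multiplied by the same non-empty word, then either both results are improper, or they are $\sigma'f$ and $\sigma'f'$ with $|\sigma'|\ge3$. So $R$ is a total commutative monoid, and $h$ is well defined.

\begin{lemma}\label{lem:h}
The map $h$ is surjective and satisfies the conditions on a bounded morphism that concern the unit and $T$.
\end{lemma}
\begin{proof}
By a case analysis using (W1)--(W4), which is given in Appendix~\ref{ap:h}. \qed
\end{proof}

We now use both choices of palette. With $G\times G$, the colours of $u_xf$ and $v_xf$ may differ, and $G$ needs no loops. With the diagonal they agree, which makes a compatible relation available, but $G$ must have loops.

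\begin{proposition}[Representation]\label{pr:rep}
Let $\Gamma$ be a loop-free graph with at least one edge.
\begin{enumerate}
\item $\F(m,J(\Gamma))$ validates $\ERL_t$.
\item If $G^+$ is obtained from $J(\Gamma)$ by adding a loop at one vertex of each copy of $\Gamma$, then $\F(m,G^+)$ validates $\ERL_t^*$.
\end{enumerate}
\end{proposition}
\begin{proof}
In each case we choose a palette and an equivalence relation $\sim$ on $R$ such that
\begin{equation}\label{eq:class}
h \text{ maps the $\sim$-class of each } r \text{ onto the $\approx$-class of } h(r).
\end{equation}
Then $R\times S$ is a total structure, where $s\in\Res$ is identified with $(1,s)$, and $(r,t)\sim_a(r',t')$ iff $r\sim r'$ and $t=t'$. Its relations $L_a^s$ and $M_a^s$ are given by the clauses of Definition~\ref{def:FS}, with $\sim$ in place of $\approx$. By Lemma~\ref{lem:h} and (\ref{eq:class}), the map $h\times\mathrm{id}$ is a surjective bounded morphism onto the frame. If $\sim$ is a congruence, then the structure is compatible.

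\emph{1.} Let $G=J(\Gamma)$ and $Q=G\times G$. Given $(g_1,g_2)$ and $(g_1',g_2')$, choose $z_1$ in a copy of $\Gamma$ that avoids $g_2$ and $g_2'$, and $z_2$ in a copy that avoids $g_1$ and $g_1'$. If these copies coincide, take $z_1$ and $z_2$ to be the ends of an edge. Then $(z_1,z_2)$ is a looped common neighbour, so $Q$ is a palette. Put $r\sim r'$ iff $h(r)\approx h(r')$. Then (\ref{eq:class}) holds because $h$ is surjective.

\emph{2.} Let $Q$ be the diagonal of $G^+$. Any two vertices of $G^+$ are adjacent to the looped vertex of a copy that contains neither, so $Q$ is a palette. The substitution $v_x\mapsto u_x$, fixing the other letters, preserves properness and improperness, and respects the identifications. It therefore induces an endomorphism $\pi$ of $R$. Let $\sim$ be the kernel of $\pi$, which is a congruence.

Since $f_1=f_2$ for all $f\in W$, we have $h(r)\approx h(\pi r)$. So $r\sim r'$ implies $h(r)\approx h(r')$. Conversely, let $b\approx h(r)$, where we may assume that $r$ is proper. By changing letters $u_x$ into $v_x$, or the reverse, we obtain $r'\sim r$ of the same degree as $b$. Then $h(r')=b$, except possibly when $b=\gamma_g$ and $r'=u_xv_yf$. In that case, use (W4) to replace $f$ by some $f'$ with $f'_1(x)=g$. This does not change $\pi r'$, because $u_xu_yf=u_xu_yf'$ in $R$. Hence (\ref{eq:class}) holds. \qed
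\end{proof}

\subsection{Laws of $\ERL^*$ that hold in the frames}

\begin{lemma}\label{lem:valid}
Let $\Gamma$ be loop-free and let $\phi\in\ERL_t^*$. Then $\phi$ is valid in $\F(m,J(\Gamma))$, for every $m\ge2$, in each of the following cases:
\begin{enumerate}
\item $\chi(\Gamma)>2^{|S|\,|\Sub(\phi)|}$;
\item $\phi$ has at most $n$ variables, and $\Gamma$ has a connected component $K_l$ with $l>2^{3n|S|}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix a valuation. We claim that each copy of $\Gamma$ contains adjacent vertices $z,z'$ such that
\begin{equation}\label{eq:twin}
(\beta_z,t) \text{ and } (\beta_{z'},t) \text{ satisfy the same subformulae of } \phi, \text{ for every } t\in S .
\end{equation}
In case 1, assign to each vertex $z$ the set of pairs $(\psi,t)\in\Sub(\phi)\times S$ such that $(\beta_z,t)\models\psi$. There are fewer than $\chi(\Gamma)$ such sets, so two adjacent vertices receive the same one.

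In case 2, each vertex $z$ is the colour of $3|S|$ points of the frame. So the component $K_l$ contains distinct $z,z'$ whose corresponding points agree on the variables of $\phi$. Transposing $z$ and $z'$ is an automorphism of $J(\Gamma)$. It induces an automorphism of the frame that preserves these variables, which gives (\ref{eq:twin}).

Add loops at the three chosen vertices $z$, obtaining $G^+$, and keep the valuation. The only change to the frame is that $T$ gains the triples
\[
((\beta_z,t),(\bu,t'),(\gamma_z,tt')) \quad\text{and}\quad ((\bu,t'),(\beta_z,t),(\gamma_z,tt')).
\]
Each becomes an old triple when $\beta_z$ is replaced by $\beta_{z'}$. We show by induction that every subformula of $\phi$ holds at the same points in both frames. Only $*$ and $\wand$ need attention.

Suppose that a new triple verifies $\psi_1*\psi_2$ at $(\gamma_z,tt')$, or refutes $\psi_1\wand\psi_2$ at $(\bu,t')$. By the induction hypothesis and (\ref{eq:twin}), the corresponding old triple does the same in the old frame. Suppose instead that a new triple refutes $\psi_1\wand\psi_2$ at $(\beta_z,t)$. Then the old triple refutes it at $(\beta_{z'},t)$ in the old frame. By (\ref{eq:twin}), it already failed at $(\beta_z,t)$.

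By Proposition~\ref{pr:rep}(2), $\phi$ holds everywhere in $\F(m,G^+)$. So it holds everywhere in $\F(m,J(\Gamma))$. \qed
\end{proof}

Neither bound depends on $m$. We can therefore choose $m$ large enough for Lemma~\ref{lem:refute} to apply.

\section{A lower bound for $\ERL^*$}\label{sec:main}

\subsection{Inverse limits}

Given maps $\F_0\leftarrow\F_1\leftarrow\cdots$ between frames, their \emph{inverse limit} consists of the sequences $(x_i)$ in which each $x_{i+1}$ is mapped to $x_i$. A relation holds between sequences iff it holds in every coordinate. Inverse limits of graphs are defined in the same way. We use the following result of Hodkinson and Venema \cite[Lemma~4.1]{HV}; see also \cite[Theorem~8.5]{BH}.

\begin{proposition}[Hodkinson and Venema]\label{pr:HV}
For every $k\ge2$, there are finite loop-free graphs $\Delta_0,\Delta_1,\dots$, each of chromatic number at least $k$, and surjective bounded morphisms $\Delta_{i+1}\to\Delta_i$, such that the inverse limit $\Delta_\infty$ is $2$-colourable.
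\end{proposition}

\begin{lemma}\label{lem:limit}
Let $\F_0\leftarrow\F_1\leftarrow\cdots$ be surjective bounded morphisms between finite frames, each of which validates a logic $\Lambda$ and a formula $\phi$. If $\phi$ is canonical over $\Lambda$, or elementary, then $\phi$ is valid in the inverse limit.
\end{lemma}
\begin{proof}
The canonical case follows \cite{GH}. Both cases are proved in Appendix~\ref{ap:limit}. \qed
\end{proof}

\begin{lemma}\label{lem:functor}
Surjective bounded morphisms $\Gamma_0\leftarrow\Gamma_1\leftarrow\cdots$ of loop-free graphs, with inverse limit $\Gamma_\infty$, induce surjective bounded morphisms between the frames $\F(m,J(\Gamma_i))$, with inverse limit $\F(m,J(\Gamma_\infty))$.
\end{lemma}
\begin{proof}
Acting on each copy gives surjective bounded morphisms $J(\Gamma_{i+1})\to J(\Gamma_i)$, with inverse limit $J(\Gamma_\infty)$. Apply these maps to the colours of points, leaving everything else fixed. Once all data other than colours are fixed, each relation of the frame either fails outright, or places no condition on colours, or asks that two colours be equal, or asks that two colours be adjacent.

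Such conditions are preserved by the maps. They can be lifted with any one point prescribed, because vertices lift, and an edge lifts with either end prescribed. Finally, such a condition holds of sequences iff it holds in every coordinate. \qed
\end{proof}

\subsection{Axioms for compatibility}

\begin{theorem}[Compatibility]\label{th:main}
Let $A$ be non-empty and let $\Res$ be any finite partial commutative monoid. Let $(\Lambda,\Lambda^*)$ be $(\ERL,\ERL^*)$ or $(\ERL_t,\ERL_t^*)$. If $\Lambda\oplus\Sigma=\Lambda^*$, then, for every $n$, the set $\Sigma$ contains a formula that has more than $n$ variables, is not canonical over $\Lambda$, and is not elementary.

More precisely, every $\Sigma\subseteq\Lambda^*$ with $\theta_m\in\Lambda\oplus\Sigma$ contains such a formula, where $m=3\cdot2^{3n(|\Res|+1)}+4$.
\end{theorem}
\begin{proof}
By Proposition~\ref{pr:theta}, it suffices to prove the second statement. Put $l=2^{3n|S|}+1$, so that $m=3l+1$. Since derivations are finite, we may assume that $\Sigma$ is finite. Suppose that each member of $\Sigma$ has at most $n$ variables, or is canonical over $\Lambda$, or is elementary.

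Choose $k\ge 2$ greater than $2^{|S|\,|\Sub(\phi)|}$ for every $\phi\in\Sigma$, and take the graphs $\Delta_i$ of Proposition~\ref{pr:HV}. For $i\le\infty$, let $\Gamma_i$ be the disjoint union of $\Delta_i$ and $K_l$, and let $\F_i=\F(m,J(\Gamma_i))$. Extend the maps between the $\Delta_i$ by the identity on $K_l$. By Lemma~\ref{lem:functor}, $\F_\infty$ is the inverse limit of the finite frames $\F_i$.

By Proposition~\ref{pr:rep}(1), all these frames validate $\Lambda$. By Lemma~\ref{lem:valid}(1), the finite ones validate $\Sigma$. Hence, by Lemma~\ref{lem:limit}, $\F_\infty$ validates the canonical and the elementary members of $\Sigma$. By Lemma~\ref{lem:valid}(2), it also validates the members with at most $n$ variables. So $\F_\infty$ validates $\Lambda\oplus\Sigma$, and in particular $\theta_m$.

But $\Gamma_\infty$ is $l$-colourable, so $J(\Gamma_\infty)$ has a proper colouring with $3l=m-1$ colours. This contradicts Lemma~\ref{lem:refute}. \qed
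\end{proof}

In particular, $\ERL^*$ is not obtained from ERL by adding all of its Sahlqvist formulae together with all of its formulae in some fixed finite number of variables. This covers $\Comp$ and every extension of the list in \cite[Lemma~1]{GKP} by valid one-variable laws.

\subsection{Rules and incomplete logics}

A \emph{schematic rule} $\phi_1,\dots,\phi_k\,/\,\psi$ may be applied under any substitution, with no side conditions. It is \emph{truth-preserving} if $\psi$ holds everywhere in each compatible model in which all the $\phi_i$ hold everywhere.

\begin{corollary}\label{cor:rules}
The least logic that contains $\ERL$ and is closed under a given finite set of truth-preserving schematic rules is strictly smaller than $\ERL^*$.
\end{corollary}
\begin{proof}
Let $\Sigma$ contain $\U(\phi_1\wedge\dots\wedge\phi_k)\rightarrow\psi$ for each rule. This is a finite subset of $\ERL^*$. A logic that contains $\ERL$ and a formula $\phi$ also contains $\U\phi$, by replacement of equivalents in $\U\top$. So $\ERL\oplus\Sigma$ is closed under the rules. By Theorem~\ref{th:main}, it is strictly smaller than $\ERL^*$. \qed
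\end{proof}

This limits the form of the sequent calculus for $\ERL^*$ conjectured in \cite[Section~4.5]{GKP}: its rules cannot translate into finitely many truth-preserving schemes on formulae. Labelled calculi, whose rules have freshness conditions, are not excluded.

\begin{corollary}\label{cor:many}
There are $2^{\aleph_0}$ logics between $\ERL\oplus\{\Comp\}$ and $\ERL^*$. Each is valid in exactly the compatible structures, so none of them, other than $\ERL^*$, is the logic of a class of structures.
\end{corollary}
\begin{proof}
For $l\ge2$, let $\F^l=\F(3l+1,J(K_l))$, and let $N_l$ be its number of points. With new variables $p_i$, put
\[
\theta'_l\ =\ \Bigl(\,\bigwedge_{1\le i\le N_l}\E\bigl(p_i\wedge\textstyle\bigwedge_{j<i}\neg p_j\bigr)\Bigr)\rightarrow\theta_{3l+1}.
\]
This formula belongs to $\ERL^*$, and it is not valid in $\F^l$, by Lemma~\ref{lem:refute}. It is valid in $\F^{l'}$ for $l'<l$, since its antecedent needs $N_l$ distinct points. It is also valid in $\F^{l'}$ for all sufficiently large $l'$, by Lemma~\ref{lem:valid}(2), and so is $\Comp$.

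We can therefore choose $l_0<l_1<\cdots$ such that each $\F^{l_i}$ validates $\ERL\oplus\{\Comp\}$, and validates $\theta'_{l_j}$ iff $j\ne i$. Distinct sets of the formulae $\theta'_{l_j}$ then give distinct logics. The last statement follows from Proposition~\ref{pr:comp}. \qed
\end{proof}

\section{A lower bound for local resources}\label{sec:local}

As observed in \cite[Section~2]{GKP}, a nominal for $s$ would make $\Lm_a^s$ and $\Mm_a^s$ definable from $\K_a$. We now show that, without the nominal, finitely many axioms need not suffice to describe them. Let $\ERL^e$ be the set of formulae of $\ERL$ in which $e$ is the only local resource.

A \emph{parity map} is a function $\delta:\Res\to\mathbb{Z}_2$ such that $\delta(t\cdot t')=\delta(t)+\delta(t')$ whenever $t\cdot t'\downarrow$. If local resources are sets of tokens under disjoint union, then the number of tokens modulo $2$ is a parity map. The simplest case is $\Res=\{e,s\}$ with $s\cdot s$ undefined.

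For $s\in\Res$, consider the following analogues of Hughes's axioms \cite{H}:
\[
\tau_k\ =\ \E\bigwedge_{1\le i\le k}\bigl((\Lm_a^s q_i)\wand q_i\bigr).
\]
They belong to $\ERL$, because $s$ satisfies every conjunct, by the reflexivity of $\sim_a$.

\begin{theorem}[Local resources]\label{th:local}
Let $A$ be non-empty, and suppose that $\delta(s)=1$ for some parity map $\delta$ and some $s\in\Res$. For every finite $\Sigma\subseteq\ERL$, some $\tau_k$ lies outside $\ERL^e\oplus\Sigma$. So $\ERL$ is not finitely axiomatizable over $\ERL^e$.
\end{theorem}
\begin{proof}
Choose $N\ge2$ greater than $2^{|\Res|\,|\Sub(\phi)|}$ for every $\phi\in\Sigma$. Let $P$ be the set of pairs $\eta=(\eta_0,\eta_1)$ with $1\le\eta_0<\eta_1\le N$. Let $Z\subseteq\mathbb{Z}_2^P$ be the group of vectors of even weight, and let $Y=P\times\mathbb{Z}_2$. Every vector $z\in\mathbb{Z}_2^P$ acts on $Y$ by
\[
z(\eta,i)=(\eta,i+z_\eta).
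\]
The disjoint union $B=Z\cup Y$ is a partial commutative monoid: elements of $Z$ compose by addition and act on $Y$, and two elements of $Y$ do not compose. Partition $B$ into the classes $Z$ and $Y_g=\{(\eta,i):\eta_i=g\}$, for $1\le g\le N$. Write $[b]$ for the class of $b$.

For any $z\in\mathbb{Z}_2^P$, define a frame $\G_z$ on $B\times\Res$. Its unit and its relation $T$ are those of the product monoid. For every agent $a$ and every $t\in\Res$, the successors of a point $(b,r)$ are as follows.
\begin{itemize}
\item[-] Its $M_a^t$-successors form the set $[b]\times\{r\}$ if $r\in t\cdot\Res$. Otherwise there are none.
\item[-] If $r\cdot t\downarrow$, its $L_a^t$-successors form the set $Z\times\{r\cdot t\}$ when $b\in Z$, and the set $[(\delta(t)z)b]\times\{r\cdot t\}$ when $b\in Y$. Otherwise there are none.
\end{itemize}
If $z\in Z$, then $\G_z$ is the frame of a structure. To see this, identify $t\in\Res$ with $(\delta(t)z,t)$, and let the classes of each $\sim_a$ be the sets $[b]\times\{r\}$. The identification respects composition because $\delta$ is additive. The clause for $M_a^t$ is correct because $\delta(t)z$ is invertible in $B$.

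Now fix $z$ of odd weight. The relations $T$, $L_a^e$, and $M_a^e$ do not depend on $z$, so $\G_z$ validates $\ERL^e$.

Next, let $\phi\in\Sigma$ and fix a valuation on $\G_z$. By the choice of $N$, there are $g<g'$ such that, for all $r\in\Res$, the same subformulae of $\phi$ hold throughout $Y_g\times\{r\}$ as hold throughout $Y_{g'}\times\{r\}$. Change the coordinate of $z$ at $(g,g')$, obtaining $z'\in Z$. In passing from $\G_z$ to $\G_{z'}$, some sets $Y_g\times\{r\}$ of $L_a^t$-successors are replaced by $Y_{g'}\times\{r\}$, or the reverse, and nothing else changes. By induction, each subformula of $\phi$ holds at the same points in both frames. Since $\G_{z'}$ validates $\ERL$, the formula $\phi$ holds everywhere. So $\G_z$ validates $\Sigma$.

Finally, take one variable $q_y$ for each point $y$ of $\G_z$, true exactly at the $L_a^s$-successors of $y$. Then $y\models\Lm_a^s q_y$. Suppose that $x$ satisfies $(\Lm_a^s q_y)\wand q_y$ for all $y$. Then $x\bullet y$, whenever defined, is an $L_a^s$-successor of $y$. Taking $y$ to be the unit gives $x=(z'',s)$ with $z''\in Z$. As $z\notin Z$, there is an $\eta$ with $z''_\eta\ne z_\eta$. For $y=((\eta,0),e)$, we find that $(\eta,z''_\eta)$ and $(\eta,z_\eta)$ lie in the same class. This is impossible, since $\eta_0\ne\eta_1$. So $\G_z$ refutes $\tau_k$ for $k=|B\times\Res|$. \qed
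\end{proof}

\section{Conclusions}

Ordinary agents can be added to BBI with finitely many axioms. Local resources that admit a non-zero parity map need infinitely many. Compatibility, even for one agent and no non-unit local resource, needs non-canonical, non-elementary axioms in unboundedly many variables. Thus the single rule that \cite{GKP} adds to its labelled tableaux has no finite counterpart among axioms or truth-preserving schematic rules.

Several questions remain. We have not determined whether Theorem~\ref{th:local} holds for every $\Res\ne\{e\}$, or whether it can be strengthened to a bound on variables. The monoids of Section~\ref{sec:frames} are not cancellative, and we make no claim about the logics of particular heap models. It would also be useful to have a transparent infinite axiomatization of $\ERL^*$ over ERL.

\appendix

\section{Ordinary agents: proof of Proposition~\ref{pr:plain}}\label{ap:plain}

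The axioms are valid. Conversely, let $\phi$ be consistent in the logic that they generate. We may assume that $\Mm_a^e$ does not occur in $\phi$. Let $\Theta$ be a maximal consistent set containing $\phi$.

A \emph{type} is a conjunction that chooses $\psi$ or $\neg\psi$ for each $\psi\in\Sub(\phi)$. Let $\mathcal{T}$ be the set of types $t$ with $\E t\in\Theta$. These types are consistent. Since BBI contains the S5 laws for $\U$, some member of $\mathcal{T}$ has $\phi$ as a conjunct, and $\Theta$ contains
\[
\xi\ =\ \U\bigvee\mathcal{T}\ \wedge\ \bigwedge_{t\in\mathcal{T}}\E t .
\]
Let the translation $\flat$ send each $\K_a\psi\in\Sub(\phi)$ to a new variable and commute with the other connectives. If $\neg\xi^\flat$ were in BBI, then $\neg\xi$ would be derivable by substitution. So $\xi^\flat$ holds in some model based on a partial commutative monoid. In this model, put $x\sim_a y$ iff $x$ and $y$ agree on all the variables $(\K_a\psi)^\flat$.

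We show by induction that each $\psi\in\Sub(\phi)$ holds at the same points as $\psi^\flat$. Only the case $\K_a\psi$ needs an argument. Suppose $x\models(\K_a\psi)^\flat$ and $y\sim_a x$. Then $y\models t^\flat$ for some $t\in\mathcal{T}$, and $\K_a\psi$ is a conjunct of $t$. Since $t$ is consistent, so is $\psi$. Hence $y\models\psi^\flat$.

Suppose instead that $x\not\models(\K_a\psi)^\flat$. Take $t\in\mathcal{T}$ with $x\models t^\flat$, and let $\lambda$ be the conjunction of the choices that $t$ makes for the formulae in $\Sub(\phi)$ beginning with $\K_a$. The S5 axioms give $t\rightarrow\Kt_a(\lambda\wedge\neg\psi)$. Using $\Kt_a p\rightarrow\E p$ and $\E\E p\rightarrow\E p$, we obtain $\E(\lambda\wedge\neg\psi)\in\Theta$. So some $t'\in\mathcal{T}$ includes $\lambda$ and $\neg\psi$. A point $y$ satisfying $t'^\flat$ has $y\sim_a x$ and $y\not\models\psi^\flat$.

This completes the induction, and it follows that $\phi$ is satisfiable. \qed

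\section{Representation: proof of Lemma~\ref{lem:h}}\label{ap:h}

We use two observations.
\begin{itemize}
\item[(a)] A word $\sigma$ of degree $(i,j,0)$ extends to a proper word of any degree $(i',j',0)$ with $i'\ge i$ and $j'\ge j$. This holds because blocks have $m$ sites.
\item[(b)] If $\sigma$ has degree $(i,j,0)$ and $b\in F$ has degree $(i,j,1)$, then $h(\sigma f)=b$ for some $f\in W$. This follows from (W4), since every site and every vertex of $G$ has a neighbour.
\end{itemize}
They show that $h$ is surjective. Clearly $h(r)=\one$ iff $r=1$.

\medskip\noindent\textbf{Preservation.} We check that $T(h(r),h(r'),h(rr'))$ holds for $r,r'\ne1$. If $rr'$ is proper, then degrees add. The first restriction in Definition~\ref{def:F} holds by the definition of $h$, and the second by (W1). If $rr'$ is improper, then clause 3 of that definition applies, since a product $\sigma f$ is always proper.

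\medskip\noindent\textbf{Extension.} Given $T(h(r),c,d)$, we find $r'$ with $h(r')=c$ and $h(rr')=d$. The cases $r=1$ and $c=\one$ are immediate, so we exclude them.
\begin{enumerate}
\item \emph{$d=\zero$.} If $h(r)$ or $c$ is $\zero$, or both have a degree with last entry $1$, then any preimage of $c$ will do. Otherwise, by clause 3, both degrees have $i+j\ge1$. By (a) and (b), some preimage $r'$ of $c$ uses a site that occurs in $r$. Then $rr'$ is improper.

\item \emph{$d\ne\zero$ and $r=\sigma$.} Let $c$ have degree $(i,j,k)$. By (a), choose $\rho$ of degree $(i,j,0)$ with $\sigma\rho$ proper. If $k=0$, take $r'=\rho$. If $k=1$, take $r'=\rho f$, with $f$ chosen as follows.
\begin{itemize}
\item[-] If at most one of $c$ and $d$ is coloured, use (b). An uncoloured point is determined by its degree.
\item[-] If $c=\alpha_g$ and $d=\gamma_g$, then $\rho=u_x$. Choose $f$ with $f_1(x)=g$.
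\item[-] If $c=\beta_{g'}$ and $d=\gamma_g$, then $\sigma=u_x$ and $\rho=v_y$, with $x\adj y$ and $g\adj g'$. Use (W4).
\end{itemize}

\item \emph{$d\ne\zero$ and $r=\sigma f$.} Here $c$ has the form $(i,j,0)$. If $d$ is uncoloured, use (a). If $d$ has colour $g$, then $|\sigma|\le1$, and there are three possibilities.
\begin{itemize}
\item[-] If $\sigma$ is empty, choose $x$ with $f(x)=(g,g)$ by (W3). Take $r'$ to be $u_x$, $v_x$, or $u_xv_y$ with $y\adj x$, according to the degree of $c$.
\item[-] If $\sigma=u_x$, then $c=\bv$ and $g=f_1(x)$. Take $r'=v_y$ for any $y\adj x$.
\item[-] If $\sigma=v_y$, then $c=\bu$ and $g\adj f_2(y)$. Take $r'=u_{x'}$, with $x'$ given by (W2).
\end{itemize}
\end{enumerate}

\noindent\textbf{Decomposition.} Given $T(b,c,h(r))$, we find $r_1,r_2$ with $r=r_1r_2$, $h(r_1)=b$, and $h(r_2)=c$. We may assume that $b,c\ne\one$.
\begin{enumerate}
\item \emph{$h(r)=\zero$.} Take any preimage $r_1$ of $b$ and apply Extension. The resulting product is $r$, because $\zero$ has only one preimage.
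\item \emph{$r=\sigma$.} Split $\sigma$ according to the degrees of $b$ and $c$.
\item \emph{$r=\sigma f$.} By symmetry, let the degree of $c$ have last entry $1$. Split $\sigma=\sigma_1\sigma_2$ according to the degrees of $b$ and $c$. It suffices to find $f'$ with $\sigma f'=\sigma f$ in $R$ and $h(\sigma_2f')=c$. If $c$ is uncoloured, take $f'=f$. Otherwise both $\sigma_1$ and $\sigma_2$ are non-empty, so $|\sigma|\ge2$.
\begin{itemize}
\item[-] If $\sigma$ is not of the form $u_xv_y$, then all the words $\sigma f'$ are identified. Use (b).
\item[-] If $\sigma=u_xv_y$, let $g=f_1(x)$. Either $c=\alpha_g$, and we take $f'=f$, or $c=\beta_{g'}$ with $g\adj g'$. In the latter case, (W4) gives $f'$ with $f'_1(x)=g$ and $f'_2(y)=g'$. \qed
\end{itemize}
\end{enumerate}

\section{Inverse limits: proof of Lemma~\ref{lem:limit}}\label{ap:limit}

Let $\F_\infty$ be the inverse limit, and let $p_{ik}:\F_i\to\F_k$, for $i\ge k$, be the composite maps.

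\medskip\noindent\textbf{Canonical formulae.} Taking preimages embeds the algebra of all subsets of $\F_i$ into that of $\F_{i+1}$. The union $\mathfrak{A}$ of this chain is a countable algebra that validates $\Lambda\oplus\phi$.

An ultrafilter of $\mathfrak{A}$ selects one singleton at each level, and so corresponds to a point of $\F_\infty$. Since the operators are monotone, ultrafilters are related iff the selected points are related at every level. Thus $\F_\infty$ is the ultrafilter frame of $\mathfrak{A}$.

Being countable, $\mathfrak{A}$ is a homomorphic image of the Lindenbaum algebra of $\Lambda\oplus\phi$. By duality \cite[Section~5.4]{BRV}, $\F_\infty$ is isomorphic to a generated subframe of the canonical frame of that logic. So it validates $\phi$.

\medskip\noindent\textbf{Elementary formulae.} Let $\mathfrak{P}$ be an ultraproduct of the $\F_i$ over a non-principal ultrafilter on $\mathbb{N}$. By \L o\'s's theorem, it validates $\phi$. For a point $x$ of $\mathfrak{P}$ represented by $(x_i)$, let $p(x)_k$ be the value that $p_{ik}(x_i)$ takes for almost all $i$. This value exists because $\F_k$ is finite.

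We obtain a map $p:\mathfrak{P}\to\F_\infty$. It is surjective, since each sequence in $\F_\infty$ is the image of the point that it represents. It preserves the relations, and $p(x)=e$ iff $x=e$, because the maps $p_{ik}$ have these properties.

Suppose that $T(p(x),b,c)$ holds in $\F_\infty$. For each $k$, lifting along $p_{ik}$ for almost all $i$ gives $y,z$ in $\mathfrak{P}$ with $T(x,y,z)$, such that $p(y)$ and $p(z)$ agree with $b$ and $c$ up to coordinate $k$. Expand the frames by countably many unary predicates naming the fibres of the maps $p_{ik}$, interpreted as empty when $i<k$. The expanded ultraproduct is $\aleph_1$-saturated, so one pair $y,z$ works for all $k$. The other lifting conditions are proved in the same way. Hence $p$ is a surjective bounded morphism, and $\F_\infty$ validates $\phi$. \qed

\end{document}
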